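\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\MD}{\mathrm{MD}}
\newcommand{\Val}{\mathrm{Val}}
\newcommand{\Err}{\mathrm{Err}}

\title{Auto-Bidding with Arbitrary Unknown Values:\\ An Optimal Black-Box Reduction to Known Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for auto-bidding usually take the value of each impression as given. A real platform predicts these values, and it learns the truth late and only for the ads that win. We show that the platform can compensate for this through its predictions alone, with no assumption on the values. For any bidding algorithms and any auction that the platform can simulate, we construct adjusted values that are unbiased on the impressions each advertiser wins and optimistic on those that any of $N$ reference policies would win. Over $T$ auctions with at most $D$ outstanding labels per advertiser, each advertiser's error is of order $\sqrt{(D+1)T\log N}$. This rate is optimal, even if the values of lost impressions are revealed too. Requiring unbiasedness in place of optimism raises the error to $\Omega(T^{2/3})$, and without simulation the error is linear. Worst-case welfare and Return-on-Spend (RoS) guarantees for known values therefore carry over to adversarial unknown values, relative to the reference policies. For independent heterogeneous requests, dual mirror descent on the adjusted values competes with the best mixture of policies with no multiplicative loss in reward or RoS. If all advertisers use it in second-price auctions, they obtain half of the best mixture's liquid welfare, up to lower-order terms.
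\end{abstract}

\section{Introduction}

An auto-bidding agent buys ad impressions for an advertiser subject to a budget and a Return-on-Spend (RoS) target. When values are known, such agents are well understood. A single agent can achieve $O(\sqrt T)$ regret \cite{feng23}, and a market of agents can achieve half of the optimal liquid welfare \cite{abm19,gaitonde23,lucier24}. In deployed systems, the values come from a machine learning model. The model's predictions decide which ads are shown, and only those ads produce new labels.

Han et al.~\cite{han26} propose an attractive way to connect the theory to this practice. They keep the bidding algorithm and hand it an optimistic \emph{adjusted value}, the upper end of a conformal prediction interval. The adjustment works with any algorithm and any auction. Its cost is a factor $1+d_{\max}/v_{\min}$ in both reward and RoS, where $d_{\max}$ is the largest error of an adjusted value and $v_{\min}$ is the smallest true value. With noisy values this factor does not tend to one as data accumulate, and with binary conversions it is infinite. Upper confidence bounds for mean values avoid such a factor \cite{vijayan25}, but they rest on a correct stochastic model. We therefore ask:

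\begin{quote}
\emph{Can adjusted values stand in for true values at vanishing cost, when no model of the values is correct, the market is a black box, and only winners are observed?}
\end{quote}

We answer this question affirmatively and determine the optimal rate. The key is to ask for optimism in aggregate. An adjusted value need not exceed the true value in every auction. It suffices that the adjusted values do not overstate what the advertiser bought, and do not understate what a reference policy would have bought. The second requirement concerns arbitrary values that are never observed. Moreover, the predictor cannot order an exploratory win, since the market decides who wins. We show that a prediction which balances the two requirements makes the market itself supply the exploration that is needed.

We make three contributions.

(i) We construct adjusted values that pass any finite family of \emph{admissible} tests at the rate $\sqrt{(D+1)T\log N}$, for all advertisers at once (Theorem~\ref{thm:main}). Values may be chosen by an adaptive adversary and may be correlated with the competition in any way.

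(ii) We prove that the rate is optimal up to a constant, and that neither the one-sidedness of the tests nor the ability to simulate the market can be dropped (Theorem~\ref{thm:lower}).

(iii) We obtain a black-box transfer of known-value guarantees (Theorem~\ref{thm:transfer}), a bidding guarantee with no multiplicative loss (Theorem~\ref{thm:single}), and a liquid welfare guarantee for competing agents with budgets and RoS targets (Theorem~\ref{thm:market}). To our knowledge, the last is the first such guarantee in which neither the platform nor the agents know the values.

\subsection{Related Work}

\noindent\textbf{Auto-bidding with known values.}
Feng et al.~\cite{feng23} analyze dual mirror descent under budget and RoS constraints, extending Balseiro et al.~\cite{blm23}. Gaitonde et al.~\cite{gaitonde23} and Lucier et al.~\cite{lucier24} prove that pacing dynamics attain half of the optimal liquid welfare without converging. Our bidding algorithm is that of \cite{feng23} with different step sizes and one additional line. Our welfare proof uses the standard device, also used in \cite{abm19,gaitonde23,lucier24}, of charging lost value to revenue.

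\smallskip
\noindent\textbf{Auto-bidding with unknown values.}
Weed et al.~\cite{weed16} and Feng et al.~\cite{feng18} allow adversarial values for one unconstrained bidder. With constraints, Vijayan et al.~\cite{vijayan25} learn one mean value from i.i.d.\ requests without features, and Hu et al.~\cite{hu26} learn a parametric model in first-price auctions. Each of these works designs a particular bidder, which does not see the competition before bidding. The idea of an optimistic surrogate that serves every bidder is from \cite{han26}. We use two resources that \cite{han26} does not: delayed labels of won impressions, and the platform's ability to simulate its own auction.

\smallskip
\noindent\textbf{Prediction for downstream decisions.}
Kleinberg et al.~\cite{kleinberg23} and Noarov et al.~\cite{noarov23} construct forecasts that give low regret to the agents who trust them. They observe every outcome. Closest to our work, Farina and Perdomo~\cite{farina26} obtain multicalibration under censored outcomes by importance sampling. In our model, no method for general tests can improve on $T^{2/3}$. We identify a class of tests that suffices for downstream decisions and admits the full-information rate, even if a label cannot be forced. Observing only accepted items is the apple tasting model \cite{helmbold00}, in which the learner itself decides what to accept. Optimism for general function classes is studied by Xu and Zeevi~\cite{xu20} under a correct model.

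\smallskip
\noindent\textbf{Techniques.}
Choosing a forecast that neutralizes a weighted test is the method of defensive forecasting and forecast hedging \cite{vovk05,foster21}. In several dimensions this is an expected variational inequality \cite{zhang25,farina26}. Our scores adapt the importance weighting of Exp4 \cite{auer02} with implicit exploration \cite{neu15}, and we handle delay with parallel copies as in \cite{joulani13}. The new step is to show that, for admissible tests, hedging also controls the bias and variance of a suitably shrunken importance-weighted score.

\section{Problem Setting}

\subsection{Auto-Bidding Problem}

Consider one advertiser in $T\ge3$ auctions. Request $t$ is $\gamma_t=(z_t,v_t,x_t(\cdot),p_t(\cdot))$. It consists of features $z_t$, a value $v_t\in[0,1]$, and allocation and payment rules $x_t,p_t:\R_{\ge0}\to[0,1]$. With budget $B=\rho T$, $\rho\in(0,1]$, and the RoS target scaled to one, the advertiser chooses bids $b_t$ to solve
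\begin{equation}\label{eq:prob}
\max\ \sum_{t=1}^Tv_tx_t(b_t)\quad\text{subject to}\quad \sum_{t=1}^Tp_t(b_t)\le B,\qquad \sum_{t=1}^Tp_t(b_t)\le\sum_{t=1}^Tv_tx_t(b_t).
\end{equation}
An auction is \emph{truthful} if $p_t(0)=0$ and, for each $u\ge0$, the bid $b=u$ maximizes $ux_t(b)-p_t(b)$. We write $a^+=\max\{a,0\}$ and $a^-=\max\{-a,0\}$. Logarithms are natural unless marked otherwise.

The hindsight optimum of \eqref{eq:prob} is out of reach when values are unknown. If values are fair coin flips and every impression costs $1$, it equals $T/2$ in expectation, whereas any online bidder's expected RoS violation equals its expected reward. We therefore compete with mixtures of a finite set $\Pi$ of reference policies. For example, $\Pi$ may pair each of many prediction models with each multiplier on a grid. None of the models has to be correct.

\subsection{Auto-Bidding with Uncertainty}

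Now let there be $m\ge1$ advertisers and a platform that supplies their value predictions. Auction $t$ proceeds as follows.
\begin{enumerate}
\item Features $z_t$, hidden values $v_t\in[0,1]^m$ and a \emph{response map} $X_t:[0,1]^m\to[0,1]^m$ are fixed. They may depend arbitrarily on each other and on the entire past.
\item The platform announces adjusted values $\hat v_t\in[0,1]^m$, using fresh randomness.
\item The win indicators $w_{ti}\in\{0,1\}$ are drawn and observed. Given everything so far, $w_{ti}$ has mean $X_{ti}(\hat v_t)$.
\end{enumerate}
The response map is the composition of the agents' current bidding rules with the auction. A single agent that bids $k_t$ times its announced value has $X_t(u)=x_t(k_tu)$. We do not require $X_t$ to be monotone or continuous, and several advertisers may win together.

\begin{assumption}[Simulable Market]\label{as:sim}
Before announcing $\hat v_t$, the platform sees $z_t$ and can evaluate $X_t$ at points of its choice.
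\end{assumption}

\begin{assumption}[Delayed Labels for Winners]\label{as:delay}
The value $v_{ti}$ is revealed only if $w_{ti}=1$. At the start of each auction, at most $D$ of any advertiser's past wins have unrevealed values.
\end{assumption}

Assumption~\ref{as:sim} holds when agents submit bids per click or per conversion and the platform multiplies them by its own predictions. This is the order of events in \cite{lucier24}, where the predictions are exact. Under Assumption~\ref{as:delay}, delays may depend on the values, so conversions may be reported sooner than non-conversions. Both assumptions are in force throughout, except in Theorem~\ref{thm:lower}(c).

\section{Main Results}

\subsection{Uncertainty Quantification of the Advertisers' Values}

A \emph{test} $f$ for advertiser $i$ supplies, at the start of each auction, a function $f_t:[0,1]^m\to\R$ that the platform can evaluate. The function may depend on $z_t$, on $X_t$ and on the past. The test is \emph{admissible} if
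\begin{equation}\label{eq:adm}
-X_{ti}(u)\le f_t(u)\le1\qquad\text{for all $t$ and $u$}.
\end{equation}
We want $\sum_tf_t(\hat v_t)(v_{ti}-\hat v_{ti})$ to be small from above. Two kinds of admissible tests matter most.
\begin{itemize}
\item The tests $\pm X_{ti}(u)h_t(u)$ with $|h_t|\le1$ ask for \emph{unbiasedness on won impressions}. The weight $h_t$ may select a user group, a time window or a range of predictions.
\item A test with values in $[0,1]$ asks for \emph{optimism}. It may be the allocation of a reference policy, even one that only buys impressions which the advertiser loses.
\end{itemize}

Algorithm~\ref{alg:values} weights each test by an estimate of how badly it has been violated. It then draws $\hat v_t$ from a distribution $q$ on which the weighted test gains almost nothing, whatever the true value is. For advertiser $i$ with weights $\omega_i$ on its tests, put
\[
\bar x=\E_{u\sim q}X_{ti}(u),\qquad a(f)=\E_{u\sim q}f_t(u),\qquad s(f)=\E_{u\sim q}[f_t(u)(1-u_i)].
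\]
With $0/0=0$, the score that test $f$ receives for auction $t$ is
\begin{equation}\label{eq:score}
\hat r_t(f)=s(f)+w_{ti}(1-v_{ti})\left(\frac{a(f)^-}{\bar x}-\frac{a(f)^+}{M+\eta}\right),
\qquad M=\max\Big\{\bar x,\ \sum_{f'}\omega_i(f')a(f')^+\Big\}.
\end{equation}
Computing it requires $v_{ti}$ only when advertiser $i$ wins.

\begin{algorithm}[ht]
\caption{Optimistic Adjusted Values for an Arbitrary Market}\label{alg:values}
\begin{algorithmic}[1]
\State \textbf{Input:} Test families $\mathcal F_1,\dots,\mathcal F_m$, delay bound $D$, step size $\eta\in(0,1/2]$.
\State \textbf{Initialize:} $K=\lceil\eta^{-2}\rceil$. Give advertiser $i$ a set of $D+1$ tables, each holding a total of $0$ for every $f\in\mathcal F_i$.
\For{$t=1,\dots,T$}
\State For each $i$, select the first table that is not waiting for a label.
\State Set $\omega_i(f)\propto\exp(\eta\cdot\text{total of $f$ in that table})$ and $F_i(u)=\sum_{f\in\mathcal F_i}\omega_i(f)f_t(u)$.
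\State Take any $u^1\in[0,1]^m$, such as the machine learning prediction.
\State Iterate $u_i^{k+1}=\mathrm{Proj}_{[0,1]}\big(u_i^k+\eta F_i(u^k)\big)$ for all $i$. Let $q$ be uniform on $u^1,\dots,u^K$.
\State Announce $\hat v_t\sim q$ and observe $w_t$.
\State For each $i$, add the scores \eqref{eq:score} to the selected table. Do so immediately if $w_{ti}=0$, and when $v_{ti}$ arrives otherwise.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let each $\mathcal F_i$ consist of at most $N$ admissible tests, let $\alpha\in(0,1)$, and define
\[
L=(D+3)\log N+3\log(2m/\alpha),\qquad R=7\sqrt{LT}.
\]
Run Algorithm~\ref{alg:values} with $\eta=\frac13\min\{1,\sqrt{L/T}\}$. With probability at least $1-\alpha$,
\begin{equation}\label{eq:main}
\sum_{t=1}^{n}f_t(\hat v_t)\,(v_{ti}-\hat v_{ti})\le R\qquad\text{for all }i\in[m],\ f\in\mathcal F_i,\ n\le T.
\end{equation}
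\end{theorem}

Appendix~\ref{ap:main} contains the proof. For intuition, take one advertiser with the test $-X_t$ and several reference policies. The weighted test is $F(u)=A-\omega_0X_t(u)$, where $A$ is the weighted allocation of the policies and $\omega_0\le1$ is the weight of $-X_t$. At a zero of $F$, the advertiser wins with probability $A/\omega_0\ge A$. Labels then arrive at least as often as the heavily weighted policies want to buy, which is exactly what keeps importance weighting stable. If the market will not buy that often at any prediction, the prediction moves to $1$, where underestimation is impossible. The denominator $M$ in \eqref{eq:score} covers both cases.

Each auction takes $K=O(1+T/L)$ evaluations of the market and the tests. For one advertiser, $O(\log T)$ evaluations suffice (see the end of Appendix~\ref{ap:main}). The next result shows that the rate and both conditions of Theorem~\ref{thm:main} are needed.

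\begin{theorem}\label{thm:lower}
Let $m=1$ and $\Err=\max_{f\in\mathcal F}\sum_{t=1}^Tf_t(\hat v_t)(v_t-\hat v_t)$. Each of the following holds for every randomized prediction method.
\begin{enumerate}
\item[(a)] If $k\ge1$ and $k(D+1)\le T$, there is an instance with $N=2^k$ admissible tests on which $\E\,\Err\ge\frac18\sqrt{(D+1)Tk}$. This remains true if every value, won or lost, is revealed within $D$ further auctions.
\item[(b)] Let $D=0$, $X_t(u)=\ind\{u\ge1/2\}$ and $\mathcal F=\{-X_t,\,1,\,-1\}$, so that only the constant test $-1$ is inadmissible. For some i.i.d.\ values, $\E\,\Err\ge T^{2/3}/16-\sqrt T/2$.
\item[(c)] If $X_t$ cannot be evaluated until $\hat v_t$ is announced, there is an i.i.d.\ instance with $\mathcal F=\{-X_t,\,1\}$ on which $\E\,\Err\ge T/6$. This remains true if every value is revealed immediately.
\end{enumerate}
\end{theorem}

Appendix~\ref{ap:lower} contains the proof. By (a), censoring costs only a constant factor in the worst case over admissible tests. By (b), an adjustment that is allowed to err upward on lost impressions has a strictly better rate than one that must be unbiased overall.

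\subsection{Known-Value Guarantees Without Knowing the Values}

In each result below, $R$ is the bound of Theorem~\ref{thm:main} for the tests in use. Test families can be merged, so one sequence of adjusted values provides all applicable guarantees together.

\subsubsection{Reward and RoS Guarantee}

Let $\Pi$ be a finite set of allocation policies. A policy $\pi$ announces $\pi_t\in[0,1]^m$ at the start of auction $t$, and a \emph{mixture} $\sigma$ is a fixed convex combination of policies. For an allocation sequence $y$ and a value sequence $u$, let $\Val(y,u)\in\R^m$ have coordinates $\Val_i(y,u)=\sum_tu_{ti}y_{ti}$.

Let the objective $\Psi:\R_{\ge0}^m\to\R$ be nondecreasing and $1$-Lipschitz in each coordinate. Examples include one advertiser's reward, the smallest reward, and the liquid welfare $\Psi(V)=\sum_i\min\{B_i,V_i\}$.

\begin{theorem}\label{thm:transfer}
Let $c\in[0,1]$. Suppose that for every sequence $u$ of announced values, even an adaptively chosen one, the market's allocations $y_t=X_t(u_t)$ satisfy
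\[
\Psi(\Val(y,u))\ge c\,\max_\sigma\Psi(\Val(\sigma,u))-\varepsilon_1 .
\]
Run Algorithm~\ref{alg:values} with the tests $-X_{ti}$ and $\pi_{ti}$, $\pi\in\Pi$, for advertiser $i$. With probability at least $1-\alpha$, the allocations $y_t=X_t(\hat v_t)$ satisfy
\[
\Psi(\Val(y,v))\ge c\,\max_\sigma\Psi(\Val(\sigma,v))-\varepsilon_1-2mR .
\]
On the same event, an advertiser who pays at most $\Val_i(y,\hat v)+\varepsilon_2$ violates its true RoS constraint by at most $\varepsilon_2+R$.
\end{theorem}

The proofs for this subsection are in Appendix~\ref{ap:transfer}. The agents and the auction are left untouched, so budgets are respected exactly as before. As an example, maximizing liquid welfare online is the AdWords problem. It has deterministic algorithms with $\varepsilon_1=0$ and $c\to1-1/e$ as $\min_iB_i\to\infty$, against all fractional allocations \cite{msvv07,bjn07}. Theorem~\ref{thm:transfer} gives the same ratio against mixtures of feasible policies when values are adversarial, censored and delayed.

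\subsubsection{Guarantee Against Alternative Bids}

An advertiser may suspect that it would do better with a model of its own. The tests can rule this out for every advertiser at once, with no stationarity assumption.

\begin{proposition}\label{prop:obey}
Suppose the auctions are truthful and advertiser $i$ bids $b_t=k_t\hat v_{ti}$, where $k_t\in[0,\bar k]$ is known at the start of auction $t$. Let $x_t,p_t$ be the rules it faces given its rivals' bids, and suppose the platform can evaluate $x_t$ for any announcement. For each alternative rule $b'_t=\pi(z_t,\hat v_{ti})$ there is one admissible test under which \eqref{eq:main} implies
\[
\sum_t\big[k_tv_{ti}x_t(b'_t)-p_t(b'_t)\big]\le\sum_t\big[k_tv_{ti}x_t(b_t)-p_t(b_t)\big]+\bar kR .
\]
\end{proposition}

With $k_t=1$, advertisers who simply bid their adjusted values all have vanishing average regret in true utility, although none of them explores deliberately.

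\subsubsection{Optimizing Performance}

Any machine learning model can also be added through two tests.

\begin{proposition}\label{prop:ml}
Let $\hat\mu_{ti}\in[0,1]$ be predictions available at the start of auction $t$. For the admissible tests $X_{ti}(u)(\hat\mu_{ti}-u_i)$ and $\ind\{\hat\mu_{ti}>u_i\}$, inequality \eqref{eq:main} implies
\begin{align*}
\sum_tX_{ti}(\hat v_t)(v_{ti}-\hat v_{ti})^2&\le\sum_tX_{ti}(\hat v_t)(v_{ti}-\hat\mu_{ti})^2+2R,\\
\sum_t(v_{ti}-\hat v_{ti})^+&\le\sum_t|v_{ti}-\hat\mu_{ti}|+R .
\end{align*}
\end{proposition}

By the first bound, the adjusted values are asymptotically as accurate on served traffic as the best model supplied. The second extends optimism to every allocation sequence. Hence, if the hypothesis of Theorem~\ref{thm:transfer} holds against the hindsight optimum, so does its conclusion, at the additional cost $c\sum_{t,i}|v_{ti}-\hat\mu_{ti}|$. Prediction error enters through its sum instead of its maximum, and it does not enter the RoS bound.

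\subsection{Online Bidding Without Knowing the Values}

The regret bound of \cite{feng23} needs i.i.d.\ inputs. Adjusted values are not i.i.d., so Theorem~\ref{thm:transfer} does not apply to it. There is a second difficulty: prediction errors are multiplied by the RoS dual variable $\lambda_t$, which can be large when no policy satisfies RoS with a margin. Algorithm~\ref{alg:bid} adds line~\ref{ln:halve} to the method of \cite{feng23}. Whenever $\lambda_t$ crosses a threshold, it is halved and the threshold is doubled. This writes off a small part of the RoS deficit, and the reward gained pays for the magnified errors.

\begin{algorithm}[ht]
\caption{Dual Mirror Descent on Adjusted Values}\label{alg:bid}
\begin{algorithmic}[1]
\State \textbf{Input:} Horizon $T$, budget $B=\rho T$, tolerance $\Delta\ge\sqrt T/\rho$.
\State \textbf{Initialize:} $\lambda_1=\Lambda_1=1$, $\nu_1=0$, $\phi=1/(12\Delta)$, $\psi=1/(\rho\sqrt T)$.
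\For{$t=1,\dots,T$}
\State Set $k_t=\frac{1+\lambda_t}{\lambda_t+\nu_t}$ if the remaining budget is at least $1$, and $k_t=0$ otherwise.
\State Receive $\hat v_t$ from Algorithm~\ref{alg:values}, bid $b_t=k_t\hat v_t$, and observe $x_t(b_t)$ and $p_t(b_t)$.
\State Set $g_t=\hat v_tx_t(b_t)-p_t(b_t)$ and $\lambda'_{t+1}=\lambda_te^{-\phi g_t}$.
\State Set $(\lambda_{t+1},\Lambda_{t+1})$ to $(\lambda'_{t+1}/2,\,2\Lambda_t)$ if $\lambda'_{t+1}>\Lambda_t$, and to $(\lambda'_{t+1},\Lambda_t)$ otherwise.\label{ln:halve}
\State Set $\nu_{t+1}=\big(\nu_t-\psi(\rho-p_t(b_t))\big)^+$.
\EndFor
\end{algorithmic}
\end{algorithm}

We call requests \emph{independent} if request $t$ has a fixed law $\mathcal P_t$ and is independent of everything before it. Within a request, value and competition may have any joint law. Following \cite{blm23,han26}, set $\bar{\mathcal P}=\frac1T\sum_t\mathcal P_t$ and $\MD=\sum_t\|\mathcal P_t-\bar{\mathcal P}\|_{\mathrm{TV}}$. We use any tolerance satisfying
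\begin{equation}\label{eq:Delta}
\Delta\ge R+\frac{\MD+\sqrt{T\log(mT/\alpha)}}{\rho},
\end{equation}
so an upper bound on $\MD$ must be available.

First take $m=1$. Let $\Pi$ be a finite set of maps from features to bids, including the zero bid. Let $\mathrm{OPT}_\Pi$ be the largest expected reward of a mixture that meets both constraints of \eqref{eq:prob} in expectation. Use the test $-X_t$ and the admissible tests
\begin{equation}\label{eq:tests}
\frac{1+\lambda_t}{2\Lambda}\,\ind\{\Lambda_t\le\Lambda\}\,x_t(\pi(z_t)),\qquad\pi\in\Pi,\quad\Lambda\in\{1,2,4,\dots\}\cap[1,T].
\end{equation}

\begin{theorem}\label{thm:single}
For independent requests with truthful auctions and $\Delta$ as in \eqref{eq:Delta}, Algorithm~\ref{alg:bid} never exceeds the budget. With probability at least $1-2\alpha$,
\[
\sum_tv_tx_t(b_t)\ge\mathrm{OPT}_\Pi-23\Delta,\qquad \sum_tp_t(b_t)-\sum_tv_tx_t(b_t)\le25\Delta\log T .
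\]
\end{theorem}

Appendix~\ref{ap:single} contains the proof. For fixed $\rho$, both losses are $\widetilde O(\sqrt{(D+1)T\log(2|\Pi|)}+\MD)$. Neither a lower bound on values nor a strictly feasible policy is needed. Heterogeneity enters additively, so $\MD$ can be of order $\sqrt T$ without changing the rate, whereas \cite{han26} assumes $\MD=O(1)$.

Now let $m\ge2$ advertisers with budgets $B_i=\rho_iT$, $\rho_i\in(0,1]$, each run Algorithm~\ref{alg:bid}. They compete in single-slot second-price auctions, with bids capped at $1$ and ties broken in a fixed order. A request is now a pair $(z_t,v_t)$. Let $\Pi$ be a finite set of maps from features to vectors in $[0,1]^m$ with sum at most one. The realized and benchmark liquid welfare are
\[
W=\sum_i\min\Big\{B_i,\sum_tv_{ti}w_{ti}\Big\},\qquad
W_\Pi=\max_\sigma\sum_i\min\Big\{B_i,\ \E\sum_tv_{ti}\sigma_i(z_t)\Big\}.
\]
Give advertiser $i$ the tests $-X_{ti}$ and $(1-\nu_{ti})^+\pi_i(z_t)$ for $\pi\in\Pi$.

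\begin{theorem}\label{thm:market}
Let requests be independent, and let all advertisers use the same $\Delta$ satisfying \eqref{eq:Delta} with $\rho=\min_i\rho_i$. No budget is exceeded. With probability at least $1-2\alpha$, every advertiser's true RoS violation is at most $25\Delta\log T$, and
\[
W\ge\tfrac12W_\Pi-26\,m\Delta\log T .
\]
If $B_i=T$ for all $i$, the same holds for arbitrary adaptive requests, with $\Delta=R$ and with $\max_{\pi\in\Pi}\sum_{t,i}v_{ti}\pi_i(z_t)$ in place of $W_\Pi$.
\end{theorem}

Appendix~\ref{ap:market} contains the proof. The factor $1/2$ matches the one in \cite{lucier24}, and it is tight for equilibria even with known values \cite{abm19}. With known values, \cite{lucier24} also satisfies RoS exactly and competes with all allocations. Optimism on lost impressions is central to our proof, because losing bids set the prices to which lost value is charged.

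\section{Conclusion}

A platform that can simulate its market can replace unknown values by adjusted ones at an optimal additive cost. The values need not follow any model, and labels are needed only for winners. The adjustment is necessarily one-sided: at this rate it can be unbiased on what is bought, but only optimistic on the rest.

Our results are theoretical, and we report no experiments. The running time is linear in the number of tests, which restricts the size of $\Pi$ in practice. We have not shown that the dependence on $m$ in the welfare bounds is optimal. Finally, adjusted values depend on the agents' multipliers through the response map. Proposition~\ref{prop:obey} holds the announcements fixed, and it would be useful to understand agents who try to influence them.

\appendix
\section{Proofs of Main Results}

We use two standard facts. By Hoeffding's lemma, a mean-zero variable $Y$ confined to an interval of length $h$ has $\E e^{\eta Y}\le e^{\eta^2h^2/8}$. By Ville's inequality, a nonnegative supermartingale started at $1$ ever exceeds $1/\delta$ with probability at most $\delta$. Together they give the maximal Azuma--Hoeffding inequality: if $T$ martingale differences have conditional ranges of length at most $h$, then with probability at least $1-\delta$ all their partial sums are at least $-h\sqrt{T\log(1/\delta)/2}$.

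\subsection{Proof of Theorem \ref{thm:main}}\label{ap:main}

\begin{proof}
Each summand in \eqref{eq:main} is at most $1$, so we may assume $L\le T$. Fix an advertiser $i$. Each waiting table corresponds to a different unrevealed win, so one of the $D+1$ tables is always available.

Let $\E_t$ denote expectation conditional on everything determined before the draw of $\hat v_t$, including $v_t$. In Steps 1--3 we fix $t$ and abbreviate $\omega=\omega_i$, $w=w_{ti}$ and $\ell=1-v_{ti}\in[0,1]$. Define
\[
S=\sum_f\omega(f)s(f),\qquad A_+=\sum_f\omega(f)a(f)^+,\qquad A_-=\sum_f\omega(f)a(f)^- .
\]
Then $\E_tw=\bar x$ and $M=\max\{\bar x,A_+\}$. Admissibility gives
\begin{equation}\label{eq:basic}
|s(f)|\le1,\qquad a(f)^+\le1,\qquad a(f)^-\le\bar x,\qquad A_-\le\bar x .
\end{equation}

\textbf{Step 1. The Weighted Test Is Hedged.}
Fix $y\in[0,1]$. Projection does not increase the distance to $y$, and $|F_i|\le1$. Therefore
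\[
(u_i^{k+1}-y)^2\le(u_i^k-y)^2-2\eta F_i(u^k)(y-u_i^k)+\eta^2 .
\]
Summing over $k\le K$ and using $K\ge\eta^{-2}$ yields
\begin{equation}\label{eq:hedge}
\E_{u\sim q}[F_i(u)(y-u_i)]\le\frac1{2\eta K}+\frac\eta2\le\eta\qquad\text{for all }y\in[0,1].
\end{equation}
This holds however the other coordinates move. The left side equals $S-(1-y)(A_+-A_-)$. Taking $y=v_{ti}$ and $y=1$ gives
\begin{equation}\label{eq:two}
S-\ell(A_+-A_-)\le\eta\qquad\text{and}\qquad S\le\eta .
\end{equation}

\textbf{Step 2. The Weighted Score Has Small Mean and Bounded Second Moment.}
Since $\bar xA_+=M\min\{\bar x,A_+\}$, we have $\bar xA_+/(M+\eta)\ge\min\{\bar x,A_+\}-\eta$. Hence
\[
\E_t\sum_f\omega(f)\hat r_t(f)=S+\ell\Big(A_--\frac{\bar xA_+}{M+\eta}\Big)\le S+\ell\big(A_--\min\{\bar x,A_+\}\big)+\eta\le2\eta .
\]
If $A_+\le\bar x$, the last step is the first inequality of \eqref{eq:two}. If $A_+>\bar x$, it follows from $A_-\le\bar x$ and the second inequality of \eqref{eq:two}.

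At most one of $a(f)^+$ and $a(f)^-$ is nonzero, so \eqref{eq:basic} gives
\[
\hat r_t(f)^2\le2+2w\Big(1+\frac{a(f)^+}{(M+\eta)^2}\Big),\qquad
\E_t\sum_f\omega(f)\hat r_t(f)^2\le2+2\Big(1+\frac{\bar xA_+}{(M+\eta)^2}\Big)\le6 .
\]
Also $\hat r_t(f)\le2$, and so $\eta\hat r_t(f)\le1$. The bound $e^y\le1+y+y^2$ for $y\le1$ now yields
\begin{equation}\label{eq:pot}
\E_t\sum_f\omega(f)e^{\eta\hat r_t(f)}\le1+8\eta^2\le e^{8\eta^2}.
\end{equation}

\textbf{Step 3. Scores Do Not Understate the Tests.}
Fix $f$ and write $a=a(f)$, $s=s(f)$. Split $Y_t=f_t(\hat v_t)(v_{ti}-\hat v_{ti})-\hat r_t(f)$ as $Y'+Y''$, where
\[
Y'=f_t(\hat v_t)(v_{ti}-\hat v_{ti})-s+\ell a^+-\frac{w\ell a^-}{\bar x},\qquad
Y''=\frac{w\ell a^+}{M+\eta}-\ell a^+ .
\]
Because $\E_t[f_t(\hat v_t)(v_{ti}-\hat v_{ti})]=s-\ell a$, the variable $Y'$ has conditional mean zero. It lies in an interval of length $3$, so $\E_te^{\eta Y'}\le e^{9\eta^2/8}$.

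We claim that $\E_te^{\eta Y''}\le1$. If $\bar x=0$, then $w=0$ almost surely and the claim is clear. Otherwise let $y=\eta\ell a^+/(M+\eta)$. Then $1-y\ge M/(M+\eta)>0$, which gives $e^y-1\le y/(1-y)\le\eta\ell a^+/M$. Since $\bar x\le M$,
\[
\E_te^{wy}=1+\bar x(e^y-1)\le1+\eta\ell a^+\le e^{\eta\ell a^+},
\]
and the claim follows. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:dev}
\E_te^{\eta Y_t/2}\le e^{9\eta^2/16}.
\end{equation}

\textbf{Step 4. Combining the Bounds.}
Let $I_j(n)$ be the set of auctions $t\le n$ in which table $j$ of advertiser $i$ was selected. Define
\[
\Phi_n=\prod_{j=1}^{D+1}\ \frac1{|\mathcal F_i|}\sum_{f\in\mathcal F_i}\exp\Big(\eta\sum_{t\in I_j(n)}\hat r_t(f)\Big),
\]
where all scores are counted, whether or not their labels have arrived. Auction $t$ changes only the factor of the selected table, and that table is up to date. Thus $\Phi_t/\Phi_{t-1}=\sum_f\omega(f)e^{\eta\hat r_t(f)}$, and by \eqref{eq:pot} the process $\Phi_ne^{-8\eta^2n}$ is a supermartingale started at $1$. For each $f$ we also have $\Phi_n\ge N^{-(D+1)}\exp(\eta\sum_{t\le n}\hat r_t(f))$. So, with probability at least $1-\alpha/(2m)$,
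\[
\sum_{t\le n}\hat r_t(f)\le\frac{(D+1)\log N+\log(2m/\alpha)}{\eta}+8\eta T\qquad\text{for all $f$ and $n$}.
\]
By \eqref{eq:dev}, Ville's inequality and a union bound over $f$, with probability at least $1-\alpha/(2m)$,
\[
\sum_{t\le n}Y_t\le\frac{2\log(2mN/\alpha)}{\eta}+\frac98\eta T\qquad\text{for all $f$ and $n$}.
\]
Add the two bounds and take a union bound over $i$. The left side of \eqref{eq:main} is then at most $L/\eta+10\eta T\le7\sqrt{LT}$.
\end{proof}

The bound $L/\eta+10\eta T$ holds for every $\alpha$ with $\eta$ fixed. Integrating the tail gives expected error $O(\sqrt{(D+1)T\log N})$ for $m=1$, $N\ge2$ and $\eta$ tuned for $\alpha=1/2$. This matches Theorem~\ref{thm:lower}(a).

The proof uses the construction of $q$ only through \eqref{eq:hedge}, so for $m=1$ a faster choice is available. Take $q=\delta_0$ if $F(0)\le0$, and otherwise take $q=\delta_1$ if $F(1)\ge0$. In the remaining case, bisection finds $u'<u''\le u'+\eta$ with $F(u')>0\ge F(u'')$. Mix these two points so that $\E_qF=0$. Then $\E_q[F(u)(y-u)]=-\E_q[F(u)(u-u')]\le\eta$.

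\subsection{Proof of Theorem \ref{thm:lower}}\label{ap:lower}

\begin{proof}
(a) Let $n=\lfloor T/(k(D+1))\rfloor\ge T/(2k(D+1))$. Form $k$ segments, each consisting of $n$ blocks of $D+1$ consecutive auctions. All tests vanish on any remaining auctions. The value is constant on each block and equals an independent fair bit, and labels are released at the end of the block. Let $X_t(u)=\ind\{u\ge1/2\}$. For $e\in\{0,1\}^k$, use the admissible test $f^e_t(u)=e_j-X_t(u)$ on segment $j$.

We have $f^e_t(u)(1/2-u)\ge0$ for all $u$, so $f^e_t(u)(v_t-u)\ge f_t^e(u)(v_t-1/2)$. Since $\hat v_t$ is independent of $v_t$, the term $X_t(\hat v_t)(v_t-1/2)$ has mean zero. Let $Z_n$ be a sum of $n$ independent signs. Maximizing over $e$ gives
\[
\E\,\Err\ge\sum_{j=1}^k\E\Big(\sum_{t\text{ in segment }j}(v_t-\tfrac12)\Big)^+=\frac{k(D+1)}4\,\E|Z_n| .
\]
Khinchin's inequality $\E|Z_n|\ge\sqrt{n/2}$ \cite{szarek76} gives the claim.

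(b) Let the values be i.i.d.\ Bernoulli with mean $\theta_0=1/4$ or $\theta_1=1/4+\epsilon$, where $\epsilon=T^{-1/3}/4$. Let $r$ be the larger of the two expected errors. We may assume $r\le\frac38T^{2/3}$.

Under $\theta_0$, each win adds at least $1/4$ in expectation to the test $-X_t$. The expected number of labels is therefore at most $4r$. One label carries relative entropy at most $\epsilon^2/(\theta_1(1-\theta_1))\le16\epsilon^2/3$. By the chain rule, the relative entropy between the two laws of the platform's observations and random choices is at most $\frac43rT^{-2/3}\le\frac12$. By Pinsker's inequality, their total variation distance is at most $1/2$. Hence $Z=\sum_t\hat v_t$ satisfies
\[
\E_{\theta_0}|Z-\theta_0T|+\E_{\theta_1}|Z-\theta_1T|\ge\epsilon T/2=T^{2/3}/8 .
\]
The tests $\pm1$ give $\E|Z-\sum_tv_t|\le r$ under both laws, and $\sum_tv_t$ has standard deviation at most $\sqrt T/2$. So the left side is at most $2r+\sqrt T$.

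(c) Let the $v_t$ be independent fair bits, and let $X_t(u)=1-v_t$ for all $u$. This arises in a second-price auction whose competing bid equals $v_t$, when the agent bids $u/2$ and wins ties. Put $h=\E\sum_t\hat v_t$. As $\hat v_t$ is independent of $v_t$, the two tests have expected totals $h/2$ and $T/2-h$. The larger of these is at least $T/6$.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:transfer} and Propositions \ref{prop:obey} and \ref{prop:ml}}\label{ap:transfer}

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
On the event \eqref{eq:main}, the test $-X_{ti}$ gives $\Val_i(y,v)\ge\Val_i(y,\hat v)-R$. This proves the RoS statement. Averaging the policy tests gives $\Val_i(\sigma,\hat v)\ge\Val_i(\sigma,v)-R$ for every mixture $\sigma$. Apply the hypothesis with $u=\hat v$. Since $\Psi$ is monotone and Lipschitz,
\begin{align*}
\Psi(\Val(y,v))&\ge\Psi(\Val(y,\hat v))-mR\ge c\,\Psi(\Val(\sigma,\hat v))-\varepsilon_1-mR\\
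&\ge c\,\Psi(\Val(\sigma,v))-\varepsilon_1-2mR.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:obey}]
Let $x_t^u$ be the allocation rule that advertiser $i$ faces if $u$ is announced, so that $X_{ti}(u)=x_t^u(k_tu_i)$. The test
\[
f_t(u)=(k_t/\bar k)\,\big[x_t^u(\pi(z_t,u_i))-X_{ti}(u)\big]
\]
is admissible. Truthfulness gives $k_t\hat v_{ti}x_t(b'_t)-p_t(b_t')\le k_t\hat v_{ti}x_t(b_t)-p_t(b_t)$. The true gain from bidding $b'_t$ in auction $t$ is therefore at most $\bar kf_t(\hat v_t)(v_{ti}-\hat v_{ti})$. Sum over $t$ and apply \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ml}]
For real numbers $v,u,\mu$,
\[
(v-u)^2\le(v-\mu)^2+2(\mu-u)(v-u),\qquad (v-u)^+\le|v-\mu|+\ind\{\mu>u\}(v-u).
\]
The two sides of the first inequality differ by $(\mu-u)^2$. The second follows from $(u-v)^+\le|v-\mu|$ when $\mu>u$, and from $(v-u)^+\le|v-\mu|$ when $\mu\le u$. Substitute $(v,u,\mu)=(v_{ti},\hat v_{ti},\hat\mu_{ti})$, multiply the first inequality by $X_{ti}(\hat v_t)$, sum over $t$, and apply \eqref{eq:main}.
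\end{proof}

\subsection{Proof of Theorem \ref{thm:single}}\label{ap:single}

Call an auction \emph{active} if it begins with remaining budget at least $1$. The active auctions are $1,\dots,\tau$ for some $\tau\in\{0,\dots,T\}$. Write $\widehat V=\sum_{t\le T}\hat v_tx_t(b_t)$ and
\[
G_t=(1+\lambda_t)\hat v_tx_t(b_t)-(\lambda_t+\nu_t)p_t(b_t).
\]

\begin{lemma}\label{lem:path}
For any sequence of truthful auctions and any $\hat v_t\in[0,1]$, Algorithm~\ref{alg:bid} has the following properties.
\begin{enumerate}
\item[(a)] For $t\le\tau$, $G_t=\max_b[(1+\lambda_t)\hat v_tx_t(b)-(\lambda_t+\nu_t)p_t(b)]\ge0$.
\item[(b)] For $t\le T+1$, $\lambda_t\le\Lambda_t\le T$ and $\nu_t\le3\Lambda_t/\rho$.
\item[(c)] $\sum_tp_t(b_t)\le\min\{B,\ \widehat V+24\Delta\log T\}$.
\item[(d)] $\sum_{t\le\tau}(G_t+\nu_t\rho)\le\widehat V-(T-\tau)+22\Delta-6\Delta\Lambda_{\tau+1}$.
\end{enumerate}
\end{lemma}

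\begin{proof}
(a) Divide by $\lambda_t+\nu_t>0$ and use truthfulness. The bid $0$ shows that the maximum is nonnegative. As in \cite{feng23}, it follows that
\begin{equation}\label{eq:lg}
\lambda_tg_t\ge-1\qquad\text{for all }t.
\end{equation}
Indeed, $\lambda_tg_t=G_t-\hat v_tx_t(b_t)+\nu_tp_t(b_t)\ge-1$ in active auctions, and $g_t\ge0$ in the others.

(b) By \eqref{eq:lg} and $e^y\le1+2y$ on $[0,1]$, we have $\lambda'_{t+1}\le\lambda_t+2\phi$. Hence $\lambda_t\le\Lambda_t$ by induction, and $\lambda'_{t+1}\le1+T/6$. The threshold doubles only when it is below $\lambda'_{t+1}$, so $\Lambda_t\le2+T/3\le T$.

If $\nu_t\ge2\Lambda_t/\rho$, then $p_t(b_t)\le\rho$, by (a) in active auctions and trivially in the others. In that case $\nu_{t+1}\le\nu_t$. Otherwise $\nu_{t+1}\le2\Lambda_t/\rho+\psi\le3\Lambda_t/\rho$. The bound on $\nu_t$ follows by induction.

(c) Payments are at most $1$ and occur only in active auctions, so the budget holds. Line~\ref{ln:halve} gives $\lambda_{t+1}\Lambda_{t+1}=\lambda_t\Lambda_te^{-\phi g_t}$ in both of its cases. Thus $-\phi\sum_tg_t=\log(\lambda_{T+1}\Lambda_{T+1})\le2\log T$.

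(d) We bound the last two terms in the identity
\[
G_t+\nu_t\rho=\hat v_tx_t(b_t)+\lambda_tg_t+\nu_t(\rho-p_t(b_t)).
\]
We have $\lambda'_{t+1}\le\lambda_t(1-\phi g_t+\phi^2g_t^2)$. Also $\lambda_tg_t^2\le|\lambda_tg_t|\le\lambda_tg_t+2$, by $|g_t|\le1$ and \eqref{eq:lg}. Therefore
\[
(1-\phi)\lambda_tg_t\le(\lambda_t-\lambda'_{t+1})/\phi+2\phi .
\]
Line~\ref{ln:halve} ensures that $\lambda'_{t+1}\ge\lambda_{t+1}+(\Lambda_{t+1}-\Lambda_t)/2$. Summing over $t\le\tau$ and using $T\le\Delta^2$,
\[
(1-\phi)\sum_{t\le\tau}\lambda_tg_t\le\frac{3-\Lambda_{\tau+1}}{2\phi}+2\phi T\le\Big(18+\frac16\Big)\Delta-6\Delta\Lambda_{\tau+1}.
\]
Since $11/12\le1-\phi\le1$, we obtain $\sum_{t\le\tau}\lambda_tg_t\le20\Delta-6\Delta\Lambda_{\tau+1}$.

For any $\nu\in[0,1/\rho]$, the projection argument in Step 1 of Appendix~\ref{ap:main} gives
\[
\sum_{t\le\tau}(\nu_t-\nu)(\rho-p_t(b_t))\le\frac{\nu^2}{2\psi}+\frac{\psi T}2\le\frac{\sqrt T}\rho\le\Delta .
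\]
If $\tau=T$, take $\nu=0$. If $\tau<T$, then $\sum_{t\le\tau}p_t(b_t)>B-1$, and we take $\nu=1/\rho$. In both cases $\sum_{t\le\tau}\nu_t(\rho-p_t(b_t))\le-(T-\tau)+2\Delta$. Adding the two bounds proves (d).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
The tests \eqref{eq:tests} take values in $[0,1]$ by Lemma~\ref{lem:path}(b). Work on the event \eqref{eq:main}. The test $-X_t$ gives
\begin{equation}\label{eq:valid}
\sum_tv_tx_t(b_t)\ge\widehat V-R .
\end{equation}
The budget and RoS claims now follow from Lemma~\ref{lem:path}(c).

Let $\sigma$ attain $\mathrm{OPT}_\Pi$. Let $x_t^\sigma$ and $p_t^\sigma$ be its allocation and payment on request $t$, averaged over the mixture. Let $r$ and $e$ be its expected reward and payment on one request from $\bar{\mathcal P}$. Then $\mathrm{OPT}_\Pi=Tr$ and $e\le\min\{\rho,r\}$. Define
\[
H_t=(1+\lambda_t)v_tx_t^\sigma-(\lambda_t+\nu_t)p_t^\sigma+\nu_t\rho .
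\]

Fix a power of two $\Lambda\le T$, and condition on a history before request $t$ in which $\Lambda_t\le\Lambda$. By Lemma~\ref{lem:path}(b), as a function of the request, $H_t$ lies in an interval of length at most $6\Lambda/\rho$. Its mean under $\bar{\mathcal P}$ is $r+\lambda_t(r-e)+\nu_t(\rho-e)\ge r$. Its mean under $\mathcal P_t$ is therefore at least $r-(6\Lambda/\rho)\|\mathcal P_t-\bar{\mathcal P}\|_{\mathrm{TV}}$. Apply the maximal Azuma--Hoeffding inequality and a union bound over the at most $T$ choices of $\Lambda$. With probability at least $1-\alpha$, for all $\Lambda$ and $n$,
\[
\sum_{t\le n}\ind\{\Lambda_t\le\Lambda\}(H_t-r)\ge-\frac{6\Lambda}\rho\Big(\MD+\sqrt{T\log(T/\alpha)}\Big).
\]

Take $n=\tau$ and $\Lambda=\Lambda_{\tau+1}$, so that all the indicators equal one. Lemma~\ref{lem:path}(a), the tests \eqref{eq:tests} averaged over $\sigma$, and \eqref{eq:Delta} give
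\[
\sum_{t\le\tau}(G_t+\nu_t\rho)\ge\sum_{t\le\tau}\big[H_t-(1+\lambda_t)x_t^\sigma(v_t-\hat v_t)\big]\ge\sum_{t\le\tau}H_t-2\Lambda_{\tau+1}R\ge\tau r-6\Delta\Lambda_{\tau+1}.
\]
The last term cancels the corresponding term of Lemma~\ref{lem:path}(d). Since $r\le1$, we get $\widehat V\ge\tau r+(T-\tau)-22\Delta\ge Tr-22\Delta$. The reward bound follows from \eqref{eq:valid}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:market}}\label{ap:market}

\begin{proof}
Given its rivals' bids, each advertiser faces a truthful auction with payments at most $1$. Lemma~\ref{lem:path} thus applies to every advertiser on every sample path. Work on the event \eqref{eq:main}. Let $P_t$ be the price in auction $t$, and let $V_i=\sum_tv_{ti}w_{ti}$ and $W_i=\min\{B_i,V_i\}$.

\textbf{Step 1. Revenue Is Bounded by Welfare.}
As in \eqref{eq:valid}, $V_i\ge\widehat V_i-R$. By Lemma~\ref{lem:path}(c), advertiser $i$ pays at most $\min\{B_i,\ V_i+25\Delta\log T\}$. This proves the budget and RoS claims, and it gives
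\begin{equation}\label{eq:rev}
\sum_tP_t\le W+25\,m\Delta\log T .
\end{equation}

\textbf{Step 2. Lost Value Is Charged to Prices.}
Let $\sigma$ attain $W_\Pi$, let $\sigma_{ti}=\sigma_i(z_t)$, and let $W_i^*\le B_i$ be the term of advertiser $i$ in $W_\Pi$. Put $\theta_{ti}=(1-\nu_{ti})^+$ and
\[
H_{ti}=\theta_{ti}v_{ti}\sigma_{ti}+(1-\theta_{ti})\rho_i\in[0,1].
\]
Given the past, the mean of $H_{ti}$ under $\bar{\mathcal P}$ is at least $W_i^*/T$. By the Azuma--Hoeffding inequality and \eqref{eq:Delta}, with probability at least $1-\alpha$,
\begin{equation}\label{eq:H}
\sum_tH_{ti}\ge W_i^*-(\Delta-R)\qquad\text{for all }i.
\end{equation}
We claim that, on this event,
\begin{equation}\label{eq:charge}
W_i+\sum_t\sigma_{ti}P_t\ge W_i^*-26\Delta\log T\qquad\text{for all }i.
\end{equation}

If advertiser $i$ has an inactive auction, it has paid more than $B_i-1$. Step 1 then gives $W_i\ge B_i-1-25\Delta\log T$, which implies \eqref{eq:charge}.

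Suppose instead that all its auctions are active. We first show that $G_{ti}\ge(\theta_{ti}\hat v_{ti}-P_t)^+$. Since $G_{ti}\ge0$, only the case $\nu_{ti}<1$ and $\hat v_{ti}>P_t$ needs an argument. In this case the multiplier exceeds one, so the capped bid is at least $\hat v_{ti}>P_t$. Advertiser $i$ therefore wins and pays $P_t$, and
\[
G_{ti}=\lambda_{ti}(\hat v_{ti}-P_t)+\hat v_{ti}-\nu_{ti}P_t\ge\hat v_{ti}-P_t .
\]
It follows that $G_{ti}\ge\sigma_{ti}(\theta_{ti}\hat v_{ti}-P_t)$ in every auction. Now use $\nu_{ti}\ge1-\theta_{ti}$, the policy tests averaged over $\sigma$, and \eqref{eq:H}:
\[
\sum_t(G_{ti}+\nu_{ti}\rho_i)\ge\sum_tH_{ti}-R-\sum_t\sigma_{ti}P_t\ge W_i^*-\Delta-\sum_t\sigma_{ti}P_t .
\]
By Lemma~\ref{lem:path}(d), the left side is at most $\widehat V_i+22\Delta\le V_i+23\Delta$. So \eqref{eq:charge} holds with $V_i$ in place of $W_i$. It also holds with $B_i$ in place of $W_i$, because $B_i\ge W_i^*$. This proves the claim.

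\textbf{Step 3. Summing over Advertisers.}
Sum \eqref{eq:charge} over $i$, and use $\sum_i\sigma_{ti}\le1$ and \eqref{eq:rev}. We obtain $2W\ge W_\Pi-51\,m\Delta\log T$, which gives the first statement.

If $B_i=T$ for all $i$, then $\rho_i=1$, so $\nu_{ti}=0$ and $\theta_{ti}=1$ throughout. Take $\sigma$ to be the best policy in hindsight and $W_i^*=\sum_tv_{ti}\sigma_{ti}\le B_i$. This choice is allowed because \eqref{eq:main} covers all policies simultaneously. With $\Delta=R$, inequality \eqref{eq:H} holds with equality on every sample path. No other step used independence, so the second statement follows.
\end{proof}

\end{document}
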